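# The Cost of Small Sensor Noise in Optimal Distributed Control of Chain Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal distributed linear quadratic controller for a chain requires each vehicle to reproduce the estimator states of the vehicles ahead. We ask what is lost when vehicles measure their predecessors with independent Gaussian errors of size $\varepsilon$. We assume nondegenerate disturbances and the usual stabilizability and detectability conditions. The answer depends on the spectral radius $\rho$ of the nominal estimators. The loss of the best linear time-invariant controller vanishes with $\varepsilon$ if and only if $\rho\le1$. If $\rho>1$, which can happen even for a nilpotent plant, the best linear controller of period $p$ loses order $1/p+1/\log(1/\varepsilon)$, and the best time-varying linear controller loses order $1/\log(1/\varepsilon)$. The best nonlinear controller then loses $\varepsilon^{2/3}$, up to logarithmic factors. Upper and lower bounds are proved for chains of any fixed length.

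## I. INTRODUCTION

Vehicles in a platoon can coordinate without exchanging their plans. A follower that observes everything its leader observes can repeat the leader's computations. Khorsand, Alam and Gattami [1] use this to derive optimal controllers for chains of two and three trucks. The leader runs an estimator of the follower's state, driven by its own state. The follower runs a copy, driven by its radar reading of the leader. The two copies agree because the radar is modeled as exact. This paper asks what the best achievable cost is when the radar is only very accurate.

With exact measurements the information is partially nested, so linear controllers are optimal [2]. Explicit solutions are known for state feedback on general acyclic graphs [3], [4] and for output feedback on chains [5], [6]. The output feedback results allow sensor noise, but each follower receives an exact copy of its predecessors' measurements. The implementation in [7] transmits estimator states and inputs. The recent work [8] also relies on exact nestedness, under which it shows that sharing past inputs leaves the optimal cost unchanged. Private sensor noise destroys nestedness, so these results do not apply.

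Several related effects are known. Parallel estimators in a formation have disagreement dynamics that may be unstable [9], and a structured transfer matrix need not have a structured realization that is stabilizable and detectable [10]. Periodic controllers can overcome limitations of time-invariant ones [11], [12]. Without nestedness, nonlinear strategies can beat linear ones [13], and quantization can win by an unbounded factor [14]. The closest quantitative result is that of Park and Sahai [15], who approximate the optimal cost of a scalar two-controller problem within a constant factor. Such an approximation cannot resolve a vanishing excess over the nested optimum.

Our contribution is to determine this excess for vector chains with positive definite disturbance covariance. If a nominal estimator has an eigenvalue outside the closed unit disc, the result is as follows.

| Controller class | Least excess cost as $\varepsilon\to0$ |
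|---|---|
| linear time-invariant, any order | $\Theta(1)$ |
| linear, period $p$ | $\Theta(1/p+1/\log(1/\varepsilon))$ |
| linear, time-varying | $\Theta(1/\log(1/\varepsilon))$ |
| unrestricted | $\varepsilon^{2/3}$, up to powers of $\log(1/\varepsilon)$ |

Section II states the problem. Sections III and IV treat linear and nonlinear controllers, and Section V gives examples.

**Notation.** We write $x(0{:}t)$ for $x(0),\dots,x(t)$, and $x[i{:}j]$ for blocks $i$ to $j$ of $x$. Vectors indexed by vehicles $i,\dots,M$ are padded with leading zeros when added to longer vectors. We set

$$\langle f\rangle=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbf Ef(t),\qquad \ell=\log(1/\varepsilon).$$

The constants $c,C>0$ and $\lambda\in(0,1)$ may change between lines. They, and the meaning of "small $\varepsilon$", depend only on the plant, the weights and the disturbance covariance.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

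### A. System Model

Consider $M\ge2$ vehicles with joint state $x\in\mathbb R^n$ and dynamics

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0.$$

The matrix $A$ is block lower triangular and $B=\operatorname{diag}(B_i)$. The disturbance $w$ is zero-mean white Gaussian noise with covariance $W=\operatorname{diag}(W_i)$. Vehicle $j$ observes $y_j=(y_{j1},\dots,y_{jj})$, where

$$y_{ji}(t)=x_i(t)+\varepsilon\nu_{ji}(t)\quad(i<j),\qquad y_{jj}(t)=x_j(t).$$

The $\nu_{ji}$ are standard white Gaussian sequences, independent of each other and of $w$. Setting $\varepsilon=0$ gives the information pattern of [1].

### B. Performance Criteria

The cost is $J=\langle x^\top Qx+u^\top Ru\rangle$, with $Q\succeq0$ and $R\succ0$. Let $A^i,B^i,Q^i,R^i$ be the submatrices belonging to vehicles $i,\dots,M$.

**Assumption 1.** $W\succ0$, and for every $i$, $(A^i,B^i)$ is stabilizable and $(Q^i,A^i)$ is detectable.

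Let $X^i$ be the stabilizing Riccati solution for $(A^i,B^i,Q^i,R^i)$, and define

$$\Omega^i=R^i+B^{i\top}X^iB^i,\qquad L^i=(\Omega^i)^{-1}B^{i\top}X^iA^i,$$

$$\Lambda^i=A^i-B^iL^i=\begin{bmatrix}\Lambda^i_{11}&\Lambda^i_{12}\\ G^i&F^i\end{bmatrix}.$$

The first block belongs to vehicle $i$, and $F^M$ is empty. For $\varepsilon=0$ the optimal cost is $J^*=\sum_i\operatorname{Tr}(X^i_{11}W_i)$, see [1], [3], [4]. The optimal trajectory is

$$z_*^i(t+1)=\Lambda^iz_*^i(t)+\begin{bmatrix}w_i(t)\\0\end{bmatrix},\qquad x^*=\sum_iz_*^i,\qquad u^*=-\sum_iL^iz_*^i, \tag{1}$$

with $z_*^i(0)=0$. It is produced by the controller

$$\xi^i=x_i-\sum_{k<i}\eta^k_i,\qquad \eta^i(t+1)=G^i\xi^i(t)+F^i\eta^i(t),\qquad u=-\sum_iL^i\begin{bmatrix}\xi^i\\ \eta^i\end{bmatrix}, \tag{2}$$

where $\eta^k_i$ is the block of $\eta^k$ belonging to vehicle $i$. Indeed, from any initial condition, the vectors $(\xi^i,\eta^i)$ sum to $x$ and obey the recursion in (1).

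The input $u_j$ involves only indices $i\le j$. In the *local implementation* of (2), vehicle $j$ runs its own copies of $\eta^1,\dots,\eta^j$, with $y_{ji}$ in place of $x_i$.

By triangularity, each $(A_{jj},B_j)$ is stabilizable. We fix $K=\operatorname{diag}(K_j)$ such that $A-BK$ is stable.

### C. Problem Formulation

A controller is *admissible* if $u_j(t)$ is a Borel function of $y_j(0{:}t)$ and $\sup_t\mathbf E(|x(t)|^2+|u(t)|^2)<\infty$. We consider the following infima of $J-J^*$.

- $\Gamma(\varepsilon)$ is taken over all admissible controllers.
- $\Gamma_\infty(\varepsilon)$ is taken over all admissible linear controllers.
- $\Gamma_p(\varepsilon)$, for finite $p$, is taken over controllers in which each vehicle runs a $p$-periodic linear system of any finite order from zero initial state, and the closed loop is exponentially stable.

Thus $\Gamma_1$ refers to time-invariant controllers. All controllers may depend on $\varepsilon$. We describe these quantities as $\varepsilon\to0$ in terms of

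$$\rho=\max_{i<M}\ (\text{spectral radius of }F^i).$$

Although $\Lambda^i$ is stable, its block $F^i$ need not be.

## III. LINEAR CONTROLLERS

### A. Main Result

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $\rho\le1$, then $\Gamma_1(\varepsilon)\to0$. If $\rho<1$, then $\Gamma_1(\varepsilon)\le C\varepsilon^2$.*

*(ii) If $\rho>1$, then for small $\varepsilon>0$ and all $p\in\{1,2,\dots,\infty\}$,*

$$c\Big(\frac1p+\frac1\ell\Big)\le\Gamma_p(\varepsilon)\le C\Big(\frac1p+\frac1\ell\Big).$$

The proof uses two lemmas, both valid for nonlinear controllers. The first adapts the orthogonal decomposition of [1].

Call the entire sequences $w_j$ and $\nu_{ji}$, $i<j$, the *noises of vehicle $j$*. Let $\mathbf E_i$ be conditional expectation given the noises of vehicles $1,\dots,i$, with $\mathbf E_0=0$. Put

$$z^i=((\mathbf E_i-\mathbf E_{i-1})x)[i{:}M],\qquad r^i=((\mathbf E_i-\mathbf E_{i-1})u)[i{:}M]+L^iz^i.$$

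**Lemma 1.** *Every admissible controller satisfies*

$$z^i(t+1)=\Lambda^iz^i(t)+B^ir^i(t)+\begin{bmatrix}w_i(t)\\0\end{bmatrix}, \tag{3}$$

$$c\Big\langle\sum_i|r^i|^2\Big\rangle\le J-J^*\le C\big\langle|x-x^*|^2+|u-u^*|^2\big\rangle. \tag{4}$$

*Proof.* The pair $(x_k,u_k)$ depends only on the noises of vehicles $1,\dots,k$. Hence $\mathbf E_i-\mathbf E_{i-1}$ annihilates the blocks before $i$, and applying it to the dynamics gives (3).

These projections are mutually orthogonal and sum to the identity, so the cost splits over $i$. The variable $w_i(t)$ is independent of $(z^i(t),r^i(t))$. Completion of squares therefore gives $J-J^*=\langle\sum_ir^{i\top}\Omega^ir^i\rangle$, and $\Omega^i\succ0$. Finally, $r^i$ is the image of $(u-u^*)[i{:}M]+L^i(x-x^*)[i{:}M]$ under $\mathbf E_i-\mathbf E_{i-1}$, which gives the upper bound. ∎

Fix $i<M$, write $z^i=(\xi,\eta)$ and $B^ir^i=(a,b)$, and drop the superscript $i$. Then (3) reads

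$$\begin{aligned}\xi(t+1)&=\Lambda_{11}\xi(t)+\Lambda_{12}\eta(t)+a(t)+w_i(t),\\ \eta(t+1)&=G\xi(t)+F\eta(t)+b(t),\end{aligned} \tag{5}$$

with zero initial state. The next lemma says that near optimality forces $a$ and $b$ to be small, and forces $\eta$ to be recoverable from noisy readings of $\xi$.

**Lemma 2.** *Let $0<\varepsilon\le1$ and let the controller be admissible. There is a random element $\omega$, independent of $w_i$, with the following properties.*

*(a) $a(t)$ and $b(t)$ are Borel functions of $(\omega,\xi(0{:}t))$. They are linear if the controller is linear.*

*(b) There is a process $o(t)=S\xi(t)+g(t)$, where $|S|\le C/\varepsilon$ and $g$ is standard white Gaussian noise independent of $(\omega,w_i)$. There are also functions $\hat\eta(t)$ of $(\omega,o(0{:}t))$ and numbers $\gamma(t)$ such that*

$$\mathbf E\big(|a(t)|^2+|b(t)|^2+|\eta(t)-\hat\eta(t)|^2\big)\le\gamma(t),\qquad\langle\gamma\rangle\le C(J-J^*+\varepsilon^2). \tag{6}$$

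*(c) For a controller in the class defining $\Gamma_p$, $p<\infty$, the sequence $\gamma$ is asymptotically $p$-periodic.*

*Proof.* See the Appendix. ∎

### B. Lower Bound Derivation

Let $\rho>1$, and choose $i$ such that $F$ has an eigenvalue of modulus greater than one. Let $\Pi$ be the spectral projection for all such eigenvalues.

We have $\Pi G\ne0$. Otherwise a left eigenvector of $F$ for such an eigenvalue, padded with zeros, would be a left eigenvector of the stable matrix $\Lambda$. Fix a unit vector $e$ with $\Pi Ge\ne0$. An adapted norm on the range of $\Pi$ gives a seminorm $\|\cdot\|$ and a number $\mu>1$ with

$$c|\Pi v|\le\|v\|=\|\Pi v\|\le|v|,\qquad\|Fv\|\ge\mu\|v\|,\qquad|F^k(I-\Pi)|\le C(1+k)^{n-1}. \tag{7}$$

Put $\mu_1=(1+\mu)/2$.

Fix versions of the functions in Lemma 2(a). The second equation of (5) then defines $\eta$ for every path $\xi$. Define also

$$\psi(s)=\xi(s+1)-\Lambda_{11}\xi(s)-\Lambda_{12}\eta(s)-a(s).$$

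Given $\omega$, the density of $\xi(1{:}s)$ is $\prod_{k<s}\varphi(\psi(k))$, where $\varphi$ is the $N(0,W_i)$ density.

**Lemma 3.** *There are $c_0,C_0>0$ such that, for small $\varepsilon$, every admissible linear controller and every $t\ge1$,*

$$\max_{t\le s\le t+C_0\ell}\gamma(s)>c_0.$$

*Proof.* Let a dot denote the derivative with respect to $\zeta=e^\top\xi(t)$, with $\omega$ and the rest of the path $\xi$ held fixed. By linearity, these derivatives are deterministic. They satisfy

$$\dot\eta(t+1)=Ge+\dot b(t),\qquad\dot\psi(t-1)=e,\qquad\dot\psi(t)=-\Lambda_{11}e-\dot a(t),$$

and, for $s>t$,

$$\dot\eta(s+1)=F\dot\eta(s)+\dot b(s),\qquad\dot\psi(s)=-\Lambda_{12}\dot\eta(s)-\dot a(s).$$

For $s\ge t$ put $\Phi_s=\sum_{k<s}\dot\psi(k)^\top W_i^{-1}\dot\psi(k)$. Given $\omega$ and the rest of $\xi(1{:}s)$, the variance of $\zeta$ is $1/\Phi_s$. If $o(0{:}s)$ is also given, it is $1/(\Phi_s+|Se|^2)$. Hence (6) implies

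$$|\dot a(s)|^2+|\dot b(s)|^2\le\gamma(s)\Phi_s,\qquad|\dot\eta(s)|^2\le\gamma(s)(\Phi_s+C\varepsilon^{-2}). \tag{8}$$

Suppose that $\gamma\le c_0$ throughout the window, and put $\alpha_s=\|\dot\eta(s)\|$. Since $\Phi_t=e^\top W_i^{-1}e$, a small $c_0$ gives $|\dot a(t)|,|\dot b(t)|\le\|Ge\|/2$. Thus $\alpha_{t+1}\ge\|Ge\|/2$. We show by induction on $s>t$ that

$$|\dot a(s)|,\ |\dot b(s)|\le(\mu-\mu_1)\alpha_s. \tag{9}$$

Assume (9) at all times $k$ with $t<k<s$. Then $\alpha_{k+1}\ge\mu_1\alpha_k$ for those $k$. This geometric growth dominates the polynomial in (7), so $|\dot\eta(k)|\le C\alpha_k$ for $t<k\le s$. Summing a geometric series gives $\Phi_s\le C_*\alpha_s^2$, where $C_*$ does not depend on $c_0$. By (8), inequality (9) holds at $s$ provided $c_0C_*\le(\mu-\mu_1)^2$.

If also $c_0C_*\le1/2$, the second inequality of (8) gives $\alpha_s\le C/\varepsilon$. But $\alpha_s\ge c\mu_1^{s-t}$, which is a contradiction at the end of the window when $C_0$ is large. ∎

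Summing over disjoint windows gives $\langle\gamma\rangle\ge c/\ell$. The lemma also gives $\limsup_t\gamma(t)\ge c_0$. For finite $p$, Lemma 2(c) then yields $\langle\gamma\rangle\ge c_0/p$. Together with (6), these inequalities prove the lower bound in Theorem 1(ii).

### C. Controller Derivation

*Proof of Theorem 1(i).* Consider the local implementation without measurement noise. The differences between vehicle $j$'s and vehicle $M$'s copies of $\eta^1,\dots,\eta^j$ obey an autonomous block triangular system with diagonal blocks $F^i$. On the invariant subspace where all differences vanish, the dynamics are $\operatorname{diag}(\Lambda^i)$.

If $\rho<1$, the closed loop is therefore stable. The deviation $(x-x^*,u-u^*)$ is a stable filter of $\varepsilon\nu$, and (4) gives $J-J^*\le C\varepsilon^2$.

If $\rho=1$, replace each $F^i$ in (2) by $(1-\beta)F^i$. For small $\beta>0$ the differences are stable, and the dynamics on the invariant subspace remain stable by continuity. The cost is $J_\beta+C_\beta\varepsilon^2$. Here $J_\beta$ is computed on the invariant subspace, so it tends to $J^*$ as $\beta\to0$. Let $\varepsilon\to0$ and then $\beta\to0$. ∎

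*Proof of the upper bound in Theorem 1(ii).* Use the local implementation, but reset all controller states to zero at times $0=t_0<t_1<\cdots$ with gaps in $[N,2N]$. If $N\le p<\infty$, these times can be chosen $p$-periodically.

Between resets, the trajectory is a sum of two terms. One is the response to the measurement noise in that interval. Its $L^2$ norm is at most $\varepsilon D^N$, for a constant $D>1$. The other is the trajectory under exact measurements started from $x(t_k)$, which obeys (1) with a different initial condition. Hence, for $t_k\le t\le t_{k+1}$,

$$\|x(t)-x^*(t)\|_{L^2}\le C\lambda^{t-t_k}\big(1+\|x(t_k)\|_{L^2}\big)+\varepsilon D^N.$$

The same bound holds for $u-u^*$ when $t<t_{k+1}$.

Take $N=\min\{p,\lfloor\ell/(2\log D)\rfloor\}$, so that $\varepsilon D^N\le\sqrt\varepsilon$. If $N$ exceeds a constant $N_0$, the noise-free map from $x(t_k)$ to $x(t_{k+1})$ has norm at most $1/2$. The closed loop is then exponentially stable, $\|x(t_k)\|_{L^2}\le C$, and (4) gives $J-J^*\le C/N+C\varepsilon$.

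For small $\varepsilon$, the only remaining case is $p\le N_0$. There, the static controller $u=-Kx$ has excess cost at most $C\le CN_0/p$. ∎

### D. Discussion

For $\rho>1$, the copies of the nominal estimator drift apart. Theorem 1 shows that no change of realization, and no time-invariant redesign of any order, repairs this at small cost. The obstruction concerns performance, since $u=-Kx$ already stabilizes the plant. Among linear controllers, erasing the memory at intervals of order $\log(1/\varepsilon)$ is optimal up to a constant factor.

## IV. NONLINEAR CONTROLLERS

### A. Main Result

**Theorem 2.** *Let Assumption 1 hold. For small $\varepsilon>0$,*

$$\Gamma(\varepsilon)\le C\varepsilon^{2/3}\ell^2.$$

*If $\rho>1$, then also*

$$\Gamma(\varepsilon)\ge c\,\varepsilon^{2/3}\ell^{-4n-9}.$$

The exponent comes from a balance. Rounding all readings to a grid of width $\Delta$ costs about $\Delta^2$. Two vehicles then disagree with probability about $\varepsilon/\Delta$, and they can resolve a disagreement by watching the subsequent motion. The two losses are equal at $\Delta=\varepsilon^{1/3}$.

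### B. Controller Derivation

Let $\Delta=\varepsilon^{1/3}$. Let $q_j(t)$ be $y_j(t)$ rounded coordinatewise to $\Delta\mathbb Z$. Let $\bar q_j(t)$ be a coordinatewise conditional median of $q_j(t+1)$ given $q_j(0{:}t)$. Vehicle $j$ estimates $w[1{:}j](t)$ by

$$\hat w^j(t)=\operatorname{clip}\big(q_j(t+1)-\bar q_j(t)\big).$$

Each coordinate is clipped to $[-\kappa,\kappa]$, where $\kappa=C\sqrt\ell$ is large enough that $\mathbf E|w-\operatorname{clip}w|^2\le\varepsilon$.

Let $\hat x_j,\hat u_j$ be the $j$th blocks of $x^*,u^*$, computed from (1) with $\hat w^j$ in place of $w[1{:}j]$. The controller is

$$u_j(t)=\hat u_j(t)-K_j\big(q_{jj}(t)-\hat x_j(t)\big). \tag{10}$$

This is a function of $q_j(0{:}t)$. The definition is recursive in time, since the control laws up to time $t$ determine the distribution needed for $\bar q_j(t)$.

The estimates are bounded and $A-BK$ is stable, so the controller is admissible. The deviation $(x-x^*,u-u^*)$ is a stable filter of the rounding errors and the errors in $\hat w^j$. By (4),

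$$J-J^*\le C\Delta^2+C\sum_j\big\langle|\hat w^j-w[1{:}j]|^2\big\rangle. \tag{11}$$

Fix $j$, and write $q=q_j$ and $Z=(q_1,\dots,q_j)$. We use standard facts about entropy $H$ and mutual information $I$ [16].

*Step 1: disagreements carry little entropy.* Let $t\ge1$. Two rounded readings of the same state coordinate differ by $\Delta V$, where $V$ is an integer. Its modulus is at most the number of rounding thresholds between the readings.

Given $x(t-1)$, $u(t-1)$ and $\nu(t)$, this coordinate is Gaussian with a fixed positive variance. Its density, summed over any translate of $\Delta\mathbb Z$, is at most $C/\Delta$. Hence $\mathbf E|V|\le C\varepsilon/\Delta=C\varepsilon^{2/3}$. Comparison with the distribution on $\mathbb Z$ proportional to $\varepsilon^{2|k|/3}$ gives $H(V)\le C\varepsilon^{2/3}\ell$. Therefore

$$H(Z(t)\mid q(t))\le C\varepsilon^{2/3}\ell.$$

*Step 2: the predecessors' readings add little to the prediction.* Put

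$$H_t=H\big(Z(0{:}t)\mid q(0{:}t)\big),\qquad I_t=I\big(Z(0{:}t);q(t+1)\mid q(0{:}t)\big).$$

The chain rule gives $H_{t+1}\le H_t-I_t+H(Z(t+1)\mid q(t+1))$. Since $H_0$ is finite and $H_t\ge0$,

$$\langle I_t\rangle\le C\varepsilon^{2/3}\ell. \tag{12}$$

*Step 3: the median is accurate.* The first $j$ vehicles are unaffected by the others. Replacing their states by $q(t)$ in their dynamics gives

$$q(t+1)=U(t)+w[1{:}j](t)+d(t),$$

where $U(t)$ is a function of $Z(0{:}t)$ and

$$|d(t)|\le\bar d(t):=C\big(\Delta+\varepsilon|\nu(t)|+\varepsilon|\nu(t+1)|\big).$$

The disturbance $w(t)$ is independent of $(Z(0{:}t),\bar d(t))$.

Consider one coordinate, and put $Y=U(t)-\bar q_j(t)$. If $Y\ge0$, then

$$\mathbf P\big(q(t+1)\le\bar q_j(t)\mid Z(0{:}t)\big)\le\tfrac12-c\min(1,Y)+C\,\mathbf E\{\bar d(t)\mid Z(0{:}t)\}.$$

Given only $q(0{:}t)$, the same event has probability at least $1/2$. The case $Y<0$ is symmetric. By Pinsker's inequality, the total variation distance between the two conditional laws of $q(t+1)$ has mean square at most $I_t/2$. Thus

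$$\mathbf E\min(1,Y^2)\le C(I_t+\Delta^2).$$

In this coordinate, $|\hat w^j-\operatorname{clip}w|\le\min(2\kappa,|Y|)+\bar d$. Hence

$$\mathbf E|\hat w^j(t)-w[1{:}j](t)|^2\le C\ell(I_t+\Delta^2).$$

With (11) and (12), this proves the upper bound. ∎

### C. Lower Bound Derivation

We use the notation of Section III-B. The proof joins two well separated histories by a chain of nearly indistinguishable ones, and shows that some member of the chain must be costly. This follows the spirit of the impossibility arguments for consensus and arbitration in [17], [18].

For a large constant $C_1$, put

$$T=\lceil C_1\ell\rceil,\qquad\theta=T^{-n-2},\qquad m=\lceil\varepsilon^{-2/3}\rceil.$$

**Lemma 4.** *For small $\varepsilon$, every admissible controller and every $t\ge1$,*

$$\sum_{s=t}^{t+T}\gamma(s)>\theta^4\varepsilon^{2/3}.$$

The lemma gives $\langle\gamma\rangle\ge c\,\varepsilon^{2/3}\ell^{-4n-9}$. By (6), this completes the proof of Theorem 2.

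*Proof.* Suppose that the sum is at most $\theta^4\varepsilon^{2/3}$.

*Step 1: a chain of histories.* For each $(\omega,\xi(0{:}s))$, let $f(s)$ be the probability, over $g$, that $|\hat\eta(s)-\eta(s)|>\theta$.

For $h=0,\dots,m$, let $a_h,b_h,\eta_h,\psi_h,f_h$ be these functions evaluated on the path in which $\xi(t)$ is replaced by $\xi(t)+h\varepsilon e$. All other entries of the path are unchanged. For two indices $h,h'$, the difference $d=\eta_{h'}-\eta_h$ satisfies $d(t)=0$ and

$$\begin{aligned}d(t+1)&=(h'-h)\varepsilon Ge+b_{h'}(t)-b_h(t),\\ d(s+1)&=Fd(s)+b_{h'}(s)-b_h(s)\qquad(s>t).\end{aligned} \tag{13}$$

Define a law $\mathbf P_h$ for $(\omega,\xi(1{:}t+T))$ as follows. Draw $(\omega,\xi(1{:}t))$ from its true law conditioned on $|\psi(t-1)|\le1$. Then continue the path so that $\psi_h(t),\psi_h(t+1),\dots$ are fresh independent $N(0,W_i)$ variables.

Under $\mathbf P_h$, the $h$th shifted path has density at most $C$ with respect to the true law. Indeed, only the distribution of the innovation at time $t-1$ is changed, and it is supported in the ball of radius $2$ with bounded density.

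For adjacent indices, the conditional laws of $o(0{:}s)$ are Gaussian with identity covariance, and their means are $\varepsilon|Se|\le C$ apart. Their total variation distance is thus at most $1-2c_1$, for a constant $c_1>0$. Consequently,

$$f_h(s)<c_1\ \text{ and }\ f_{h+1}(s)<c_1\quad\Longrightarrow\quad|\eta_{h+1}(s)-\eta_h(s)|\le2\theta. \tag{14}$$

Otherwise the event $|\hat\eta(s)-\eta_h(s)|\le\theta$ would have probabilities differing by more than $1-2c_1$ under the two laws.

Call $h$ *bad at time $s$* if at least one of the following holds:

- $|a_h(s)|>\theta$ or $|b_h(s)|>\theta$;
- $f_h(s)\ge c_1$;
- $h\in\{0,m\}$ and $|b_h(s)|>\theta\varepsilon^{1/3}$.

Let $\mathcal B_h$ be the event that $h$ is bad at some time in $[t,t+T]$. Markov's inequality, (6) and the density bound give

$$\sum_{h=0}^m\mathbf P_h(\mathcal B_h)\le C\big(m+1+\varepsilon^{-2/3}\big)\theta^{-2}\cdot\theta^4\varepsilon^{2/3}\le C\theta^2. \tag{15}$$

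We will show that the left side is bounded below by a positive constant.

*Step 2: bisection finds a bad index on every path.* Define the *spread* of an integer interval $[h,h']$ at time $s$ as $\|\eta_{h'}(s)-\eta_h(s)\|$. Choose constants $k_0$ and $C_2>2$ with $\mu_1^{k_0}\ge2$ and $(\mu-\mu_1)C_2\ge2$. Put $\tau=C_2\theta$.

We construct nested intervals, starting from $\mathcal I(t)=[0,m]$. At the *inspection times* $s=t+1+kk_0$, $k\ge0$, select the shortest subinterval of $\mathcal I(s-1)$ with spread at least $\tau$, taking the leftmost in case of a tie. If there is none, and at all other times, keep the previous interval. Let $s_*$ be the first time $s\ge t$ at which $\mathcal I(s)$ contains an index that is bad at $s$.

We claim that $s_*\le t+T$. Suppose not. By (13), the spread of $[0,m]$ at time $t+1$ is at least $(\|Ge\|-2\theta)\varepsilon^{1/3}$. Until the first selection, it is perturbed by at most $2\theta\varepsilon^{1/3}$ per step. For small $\varepsilon$ it therefore grows by a factor of at least $\mu_1$ per step, and a selection occurs within $O(\ell)$ steps.

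A selected interval has length at least $2$, by (14). By the choice of $C_2$, its spread also grows by a factor of at least $\mu_1$ per step. At the next inspection the spread is at least $2\tau$, so one of its halves has spread at least $\tau$. Hence another selection occurs, and the length is multiplied by at most $2/3$.

This can happen only $O(\log m)=O(\ell)$ times. The implied constants do not depend on $C_1$, so a large $C_1$ proves the claim.

*Step 3: the surviving histories stay close.* Let $t\le s<s_*$ and $h,h'\in\mathcal I(s)$.

At an inspection time, every proper subinterval of $\mathcal I(s)$ has spread below $\tau$. By (14), $\|d(s)\|\le\tau+2\theta$. Inspections are $k_0$ steps apart, so (13) gives $\|d(s)\|\le C\theta$ at the intermediate times too.

The intervals are nested, so neither index has been bad up to time $s$. Since $m\varepsilon\le\theta$, (7) and (13) give $|(I-\Pi)d(s)|\le CT^n\theta$. From the definition of $\psi$, for small $\varepsilon$,

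$$|\psi_h(s)-\psi_{h'}(s)|\le CT^n\theta\le1/T. \tag{16}$$

*Step 4: change of measure.* Put $v(s)=\psi_{\min\mathcal I(s)}(s)$. The interval $\mathcal I(s)$ is determined by $(\omega,\xi(1{:}s))$. We can therefore define a law $\tilde{\mathbf P}$ with the same initial part as the $\mathbf P_h$, under which $v(t),v(t+1),\dots$ are fresh independent $N(0,W_i)$ variables. By Markov's inequality, the event

$$\mathcal E=\Big\{\sum_{k=t}^{s_*-1}|v(k)|\le2T\,\mathbf E|w_i(0)|\Big\}$$

has $\tilde{\mathbf P}$-probability at least $1/2$.

Let $h_*$ be the smallest index in $\mathcal I(s_*)$ that is bad at time $s_*$. The events $\mathcal E_{h,s}=\mathcal E\cap\{h_*=h,\ s_*=s\}$ partition $\mathcal E$. Each is contained in $\mathcal B_h$ and is determined by $(\omega,\xi(1{:}s))$. On $\mathcal E_{h,s}$, by (16), the likelihood ratio of $\mathbf P_h$ to $\tilde{\mathbf P}$ for these variables is

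$$\prod_{k=t}^{s-1}\frac{\varphi(\psi_h(k))}{\varphi(v(k))}\ge\exp\Big(-\frac CT\sum_{k=t}^{s-1}(1+|v(k)|)\Big)\ge c.$$

It follows that

$$\sum_h\mathbf P_h(\mathcal B_h)\ge\sum_{h,s}\mathbf P_h(\mathcal E_{h,s})\ge c\,\tilde{\mathbf P}(\mathcal E)\ge c/2.$$

This contradicts (15), because $\theta\to0$ as $\varepsilon\to0$. ∎

### D. Discussion

Suppose that each vehicle also receives its predecessors' past inputs, with white errors of size $\varepsilon$. It can then compute $w[1{:}j]$ from the dynamics with error $O(\varepsilon)$. Using this estimate in (10), without rounding or clipping, gives a time-invariant linear controller with excess cost $O(\varepsilon^2)$.

These input signals are redundant when $\varepsilon=0$. When $\rho>1$, they reduce the best time-invariant cost by an amount that stays bounded away from zero as $\varepsilon\to0$.

## V. EXAMPLES

**A nilpotent plant.** Let $M=2$, with $x_1$ scalar and $x_2=(\alpha,\beta)$. Apart from disturbances with $W\succ0$, let

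$$x_1(t+1)=u_1(t),\qquad\alpha(t+1)=x_1(t)+\beta(t),\qquad\beta(t+1)=u_2(t).$$

Take the stage cost $\frac94(\beta-2\alpha)^2+u_1^2+u_2^2$. Assumption 1 holds because $A$ is nilpotent. With $\sigma=x_1+\beta$,

$$\min_u\Big\{u_1^2+u_2^2+\tfrac94(u_2-2\sigma)^2+4(u_1+u_2)^2\Big\}=4\sigma^2,$$

and the minimizer is $u_1=-\frac89\sigma$, $u_2=\frac{10}9\sigma$. Hence $x^\top X^1x=\frac94(\beta-2\alpha)^2+4\sigma^2$. The eigenvalues of $\Lambda^1$ are $2/9,0,0$, whereas

$$F^1=\begin{bmatrix}0&1\\0&10/9\end{bmatrix}.$$

Thus $\rho=10/9$. By continuity of the stabilizing Riccati solution, $\rho>1$ also holds for all nearby chain systems.

**Two trucks.** The platoon model of [1] has the form

$$A=\begin{bmatrix}\Theta_1&0&0\\1&1&-1\\0&\delta&\Theta_2\end{bmatrix},\qquad B=\begin{bmatrix}k_1&0\\0&0\\0&k_2\end{bmatrix}.$$

Take $Q,W\succ0$ and $k_1,k_2>0$. Drag that increases with the gap corresponds to $\delta<0$. The characteristic polynomial $(z-1)(z-\Theta_2)+\delta$ of $A_{22}$ then has a root greater than one.

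The plant is controllable from $u_1$ alone, so $X^1$ and $L^1$ stay bounded as $k_2\to0$. It follows that $F^1\to A_{22}$. Thus $\rho>1$ whenever the follower's input gain is small enough, as for a sufficiently heavy follower. We do not claim that the simulation in [1] lies in this regime.

## VI. CONCLUSIONS

Under Assumption 1, time-invariant linear control recovers the optimal chain cost as the sensors become exact if and only if $\rho\le1$. This can be checked from the Riccati solutions already used in the design. When $\rho>1$, periodic resetting attains the best linear rate $1/\log(1/\varepsilon)$, and rounding attains the optimal exponent $2/3$.

The logarithmic factors in Theorem 2 remain undetermined. The nonlinear controller uses conditional medians given the whole past, and we have not shown that a finite-memory controller attains the same exponent.

## VII. APPENDIX

*Proof of Lemma 2.* Let $\omega$ consist of the noises of vehicles $1,\dots,i-1$ and the measurement noises of vehicle $i$.

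(a) The element $\omega$ determines $\mathbf E_{i-1}x$ and the states of the vehicles ahead of $i$. Since $x_i=\xi+\mathbf E_{i-1}x_i$, the pair $(\omega,\xi(0{:}t))$ determines $x_i(0{:}t)$ and $u_i(0{:}t)$. Through the dynamics, it determines $w_i(0{:}t-1)$. Finally, $r^i(t)$ is a function of $\omega$ and $w_i(0{:}t-1)$. All these maps are linear for a linear controller.

(b) Let $o(t)$ collect, for all $j>i$, the vectors

$$\varepsilon^{-1}\xi(t)+\nu_{ji}(t),\qquad W_j^{-1/2}\big(A_{ji}\xi(t)+w_j(t)\big),\qquad\nu_{jk}(t)\quad(k<j,\ k\ne i).$$

This process has the stated form. The signal $\xi$ enters the measurements and dynamics of vehicle $j$ only through the first two vectors. By induction on time, $x_j(t)$ and $u_j(t)$, $j>i$, are therefore functions of $(\omega,o(0{:}t))$. So is $\tilde w_j(t)=w_j(t)-\varepsilon A_{ji}\nu_{ji}(t)$.

Let $\tilde z^j$ solve the recursion (1) with $\tilde w_j$ in place of $w_j$, and define

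$$\hat\eta=(x-\mathbf E_{i-1}x)[i+1{:}M]-\sum_{j>i}\tilde z^j.$$

Then $\hat\eta-\eta=\sum_{j>i}(z^j-\tilde z^j)$. By (3), this is a stable filter of the $r^j$ and of $\varepsilon\nu$. Hence the first inequality in (6) holds with

$$\gamma(t)=C\varepsilon^2+C\sum_{s\le t}\lambda^{t-s}\sum_j\mathbf E|r^j(s)|^2.$$

The second inequality follows from (4).

(c) For a linear controller, $r^j$ is an output of the closed loop driven only by the noises of vehicle $j$. If the closed loop is $p$-periodic and exponentially stable, the covariance of $r^j$ is asymptotically $p$-periodic. The same then holds for $\gamma$. ∎
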